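# One Extra State Replaces the Receding Horizon in Learning the Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The receding-horizon policy gradient (RHPG) algorithm of Zhang, Mowlavi, Benosman and Başar learns the Kalman filter (KF) with two devices: a dynamic programming outer loop, and an artificial noise added to both the plant and the filter. We ask whether the noise suffices without the outer loop. For filters of the same order as the plant, it does not. We exhibit second-order plants on which every noise covariance leaves a spurious local minimum, whose error exceeds the optimum by an arbitrarily large factor. With one additional scalar state, the noise does suffice. For every stable plant and every positive definite noise covariance, the infinite-horizon error is then coercive and the KF is its only local minimum. Every other stationary point has a Hessian eigenvalue below $-2\sigma$, where $2\sigma$ is the curvature that the noise guarantees for the RHPG subproblems. This constant is sharp. Consequently, vanilla policy gradient converges to the KF from almost every stable filter. A zeroth-order variant reaches accuracy $\epsilon$ from the zero filter with $\tilde{\mathcal O}(\epsilon^{-2})$ samples and polynomial dependence on the problem data.

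## 1 Introduction

Policy gradient (PG) methods are well understood for linear systems when the policy is a static gain. The linear-quadratic regulator has a coercive, gradient dominated cost [3]. The same holds for the Kalman gain when the system matrices are known [4]. When they are unknown, the dynamics of the filter must be learned as well, and the landscape becomes much less favorable.

A dynamic policy has a noncompact family of equivalent realizations, and its cost can have suboptimal stationary points at which the Hessian vanishes [5]. For output estimation with a stable plant, Umenberger et al. [6] obtained global convergence at rate $\mathcal O(1/T)$. Their method needs an informative initial filter, a controllable optimal filter, a regularizer built from state covariances, and a reconditioning step. Strengthening [7], Zheng and Tang [8] recently proved that full-order linear-quadratic Gaussian (LQG) control has no spurious local minima. They also showed that a suboptimal stationary point becomes a strict saddle after a change of realization. Their results give no uniform bound on the negative curvature, and the sublevel sets remain noncompact. A strict saddle property is also known for finite-window autoregressive predictors [10], which have no recurrent state.

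Zhang, Mowlavi, Benosman and Başar [1], extending [2], avoid this landscape altogether. Their RHPG algorithm solves a sequence of one-step estimation problems. In each problem, the same random vector is added to the state and to its estimate, which makes the problem strongly convex without moving its solution. This *unbiased convexification* uses no knowledge of the model, and it makes equal sense for the infinite-horizon problem. It is therefore natural to ask:

> If the noise of [1] is injected into the infinite-horizon problem, is the receding horizon still needed?

We show that the answer depends on a single state. At the order of the plant, the injected objective can have spurious local minima for every noise covariance (Theorem 2), in contrast with [8]. Now pad the plant with one fictitious coordinate that carries only injected noise. Then every suboptimal stationary point is a strict saddle, with a sharp curvature bound that does not depend on the plant dynamics or on the stationary point (Theorem 3). Unmodified gradient descent on this one objective finds the KF from almost every stable filter (Proposition 1). A quantitative version yields polynomial iteration and sample bounds (Theorem 4 and Proposition 2).

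Compared to [6–8], these results require no informativity, controllability, observability, or change of realization. Compared to [1], they require no outer loop, and every iterate is a stable filter. As in [1], the objective scores the whole state. As in [6], the plant is stable; unstable plants are covered only in the discounted form of Remark 1.

Several ideas in the proofs have precedents. The obstruction in Theorem 2 is a reflection of the filter state, as in the connectivity results of [5]. Breaking the similarity symmetry by correlating the plant and policy states appears in [9], where the read-out matrix is free. Seeking negative curvature through a decoupled state follows [7, 8] and parallels low-rank semidefinite programming [11]. An added unit that switches itself off at stationary points appears, for feedforward networks, in [12]. The new step here is a quadratic matrix equation satisfied at every stationary point. It both forces the extra state to decouple and gives the curvature bound.

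Section 2 formulates the problem. Section 3 presents the obstruction and the padded objective. Section 4 gives the landscape, convergence, and sample complexity results. Section 5 works out an example that proves sharpness, and Section 6 concludes. The proofs are in the appendices.

### 1.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$, $\operatorname{Tr}$ and $\rho$ for the spectral norm, Frobenius norm, trace and spectral radius. Inequalities between symmetric matrices are in the semidefinite order. Gradients and Hessians refer to the Frobenius inner product. The standard basis vectors are $q_1,q_2,\dots$. A local minimum is *spurious* if it is not global.

## 2 Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

Consider the plant
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$ and $\rho(A)<1$. The noises $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are white and independent, with $W\ge0$ and $V>0$. Simulated trajectories start from an independent $x_0\sim\mathcal N(\bar x_0,X_0)$, with initial estimate $\hat x_0=\bar x_0$.

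We use the parametrization of [1], writing $F,L$ for the matrices denoted there by $A_L,B_L$:
$$\hat x_{t+1}=F\hat x_t+Ly_t,\qquad \pi=[F\mid L].$$
A filter is *stable* if $\rho(F)<1$. Its stationary error $\mathbb E\|x_t-\hat x_t\|^2$ is denoted by $\mathcal J_\infty(\pi)$. The minimum is $\mathcal J^*=\operatorname{Tr}\Sigma^*$, attained by the KF
$$\pi^*=[F^*\mid L^*],\qquad F^*=A-L^*C,\qquad L^*=A\Sigma^*C^\top(V+C\Sigma^*C^\top)^{-1},$$
where $\Sigma^*$ is the stabilizing solution of the filter Riccati equation. The stationary error of the KF at time $t$ is orthogonal to all $y_s$ with $s<t$ [13].

### 2.2 Kalman Filtering with Injected Noise

Let $\theta_t\sim\mathcal N(0,\Theta)$, with $\Theta>0$, be a further independent white noise. We apply the injection of [1] at every step:
$$x_{t+1}=Ax_t+w_t+\theta_t,\qquad \hat x_{t+1}=F\hat x_t+Ly_t+\theta_t. \tag{1}$$
Let $\mathcal J_\Theta(\pi)$ be the stationary value of $\mathbb E\|x_t-\hat x_t\|^2$ under (1). It is obtained from a Lyapunov equation, so it is a rational function on the stable filters. Define
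$$H=\begin{bmatrix}\Theta&\Theta C^\top\\ C\Theta&C\Theta C^\top+V\end{bmatrix}>0,\qquad \sigma=\lambda_{\min}(H).$$
This is the matrix $H_h$ in the landscape theorem of [1], with the means set to zero. Every RHPG subproblem has curvature at least $2\sigma$.

## 3 Padded Policy Gradient

### 3.1 Noise Injection and Spurious Local Minima

The injection remains unbiased at infinite horizon, and it makes the objective coercive.

**Theorem 1.** *For every $\Theta>0$, the sublevel sets of $\mathcal J_\Theta$ are compact. Moreover, $\mathcal J_\Theta\ge\mathcal J_\infty$, $\mathcal J_\Theta(\pi^*)=\mathcal J^*$, and every stable filter satisfies*
$$\mathcal J_\Theta(\pi)\ge\mathcal J^*+\sigma\|\pi-\pi^*\|_F^2. \tag{2}$$

The proof is in Appendix A. These properties are not enough for local search.

**Theorem 2.** *(a) Let $0.999\le r<1$ and*
$$A=r\begin{bmatrix}0&-1/10\\10&0\end{bmatrix},\qquad C=[0\ \ 1],\qquad W=I,\qquad V=1.$$
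*Then $\mathcal J^*<104$. For every $\Theta>0$, however, $\mathcal J_\Theta$ has a spurious local minimum $\pi$ with*
$$\mathcal J_\infty(\pi)\ge(1-r^4)^{-1}. \tag{3}$$
*There is also a nonempty open set of filters from which every continuous path with nonincreasing $\mathcal J_\Theta$ satisfies (3) throughout.*

*(b) Take any stable plant with $n\ge2$ such that $(F^*,L^*)$ is controllable and $q_1$ is not an eigenvector of $F^*$. Rescale its first state coordinate by a sufficiently small factor. Then, for all sufficiently small $\Theta>0$, the objective $\mathcal J_\Theta$ of the rescaled plant has a spurious local minimum. The gap $\mathcal J_\infty-\mathcal J^*$ at this minimum is bounded away from zero as $\Theta\to0$.*

The proof is in Appendix B. Part (a) shows that no design of $\Theta$ prevents arbitrarily poor local minima. Part (b) shows that a change of units is enough to produce one.

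The mechanism is as follows. A filter may store one state with the wrong sign and use it, again with the wrong sign, to predict a more important state accurately. Correcting both signs continuously would pass through a filter that has lost this memory.

### 3.2 Algorithm Design

A sign can be reversed by a rotation if a spare dimension is available. Fix $0<\tau\le\lambda_{\min}(\Theta)$ and define the *padded* data
$$A_+=\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad C_+=[C\ \ 0],\quad W_+=\begin{bmatrix}W&0\\0&0\end{bmatrix},\quad \Theta_+=\begin{bmatrix}\Theta&0\\0&\tau\end{bmatrix}.$$
Let $\mathcal J_+$ be the objective of Section 2.2 for these data. Its variable is a stable filter $\pi\in\mathbb R^{(n+1)\times(n+1+m)}$.

Padding requires no change to the plant simulator. The extra plant coordinate equals the noise that the learner last injected into it, so the learner computes the extra error term itself.

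The KF of the padded plant is $\pi^*$ with a zero row and a zero column inserted. We still denote it by $\pi^*$, and its cost is still $\mathcal J^*$. Theorem 1 applies to $\mathcal J_+$ with $\sigma=\min\{\tau,\lambda_{\min}(H)\}$, which is the meaning of $\sigma$ from now on. The choice $\tau=\lambda_{\min}(\Theta)$ leaves $\sigma$ unchanged.

The basic algorithm is the vanilla PG update
$$\pi'=\pi-\eta\nabla\mathcal J_+(\pi). \tag{4}$$
After training, the extra row and column and the injected noise are discarded.

## 4 Optimization Landscape, Convergence, and Sample Complexity

Our main result covers all stationary points of the padded objective.

**Theorem 3.** *For every stable plant, every $\Theta>0$ and every $0<\tau\le\lambda_{\min}(\Theta)$:*

1. *at every stationary point of $\mathcal J_+$, the extra row and column of $\pi$ vanish;*
2. *$\nabla^2\mathcal J_+(\pi^*)\ge2\sigma I$;*
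3. *every stationary point $\pi\ne\pi^*$ satisfies $\lambda_{\min}(\nabla^2\mathcal J_+(\pi))<-2\sigma$.*

*In particular, the KF is the only local minimum of $\mathcal J_+$.*

By Theorems 2 and 3, the number of extra states needed in general is exactly one. The curvature bound involves neither $A$ nor $W$, so it does not deteriorate near instability.

For the quantitative version, fix a level $c\ge\mathcal J^*$. Let $X$ be the stationary state covariance of the padded plant with injected noise, and set
$$\kappa=n+m+c+\|C\|+\operatorname{Tr}V+\operatorname{Tr}X+\mathbb E\|x_0\|^2+1/\sigma .$$
We write $\operatorname{poly}(\kappa)$ for $\kappa^p$, where $p$ is an absolute constant that may change between occurrences.

**Theorem 4.** *There are $\ell=\operatorname{poly}(\kappa)$ and $\epsilon_0=1/\operatorname{poly}(\kappa)$, with $\epsilon_0\le\sigma^2/(24\ell)$, such that every $\pi$ with $\mathcal J_+(\pi)\le c$ satisfies at least one of*
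$$\|\nabla\mathcal J_+(\pi)\|_F>\epsilon_0,\qquad \lambda_{\min}(\nabla^2\mathcal J_+(\pi))<-\sigma,\qquad \|\pi-\pi^*\|_F\le\sigma/\ell .$$
*On the ball defined by the last condition, all filters are stable and $\sigma I\le\nabla^2\mathcal J_+\le\ell I$.*

This is the strict saddle property in the quantitative form of [14]. Theorems 3 and 4 are proved in Appendix C. The next two propositions are proved in Appendix D.

**Proposition 1.** *Let $0<\eta<1/\ell$. For Lebesgue almost every initial filter with $\mathcal J_+\le c$, the iterates of (4) are stable and converge to $\pi^*$. Eventually the distance to $\pi^*$ contracts by the factor $1-\eta\sigma$ at every step.*

To obtain a finite-time bound from every initial filter, we add standard negative curvature steps.

**Algorithm 1: Padded Policy Search**

*Input:* a filter $\pi$ with $\mathcal J_+(\pi)\le c$, and an accuracy $0<\epsilon\le\sigma/\ell$.

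1. Compute an estimate $\tilde\nabla$ of $\nabla\mathcal J_+(\pi)$ to accuracy $\epsilon_0/4$. If $\|\tilde\nabla\|_F>3\epsilon_0/4$, set $\pi\leftarrow\pi-\tilde\nabla/\ell$ and repeat this step.
2. Compute a symmetric estimate of $\nabla^2\mathcal J_+(\pi)$ to accuracy $\sigma/4$. If it has an eigenvalue below $-3\sigma/4$, move a distance $\sigma/\ell$ along a corresponding eigenvector and return to Step 1.
3. Take $\lceil(\ell/\sigma)\log(2/\epsilon)\rceil$ steps $\pi\leftarrow\pi-\tilde\nabla/\ell$, with gradients estimated to accuracy $\sigma\epsilon/2$. Return $\pi$.

A *rollout* of length $T$ simulates the padded version of (1) and reveals the scalar $\|x_T-\hat x_T\|^2$. As in the two-point oracle of [1], two filters may be run on the same noise.

**Proposition 2.** *Algorithm 1 visits only stable filters. It returns $\pi$ with $\|\pi-\pi^*\|_F\le\epsilon$ after at most $\operatorname{poly}(\kappa)\log(2/\epsilon)$ iterations. With probability at least $1-\delta$, all of its estimates can be obtained from*
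$$\operatorname{poly}(\kappa)\,\epsilon^{-2}\log^2\frac{2}{\epsilon\delta}$$
*rollouts, each of length at most $\operatorname{poly}(\kappa)\log(2/\epsilon)$.*

The zero filter is always a valid input, with $c=\operatorname{Tr}X$. Tuning requires only an upper bound on $\kappa$, because the proofs remain valid when $\sigma$ is replaced by a positive lower bound. The dependence on $\epsilon$ matches that stated in [1]. We have not optimized the exponents of $\kappa$.

**Remark 1 (Discounting).** Let $A$ be arbitrary, and choose $0<\gamma<1$ with $\gamma\rho(A)^2<1$. Inject the noise only once, into $x_0$ and $\hat x_0$, and minimize $\sum_{t\ge0}\gamma^t\mathbb E\|x_t-\hat x_t\|^2$. Summing the second-moment recursion shows that this objective equals $\mathcal J_{\Theta+\bar x_0\bar x_0^\top}(\sqrt\gamma\,\pi)$ for the stable plant
$$\Big(\sqrt\gamma A,\ \ C,\ \ X_0+\tfrac{\gamma}{1-\gamma}W,\ \ \tfrac1{1-\gamma}V\Big).$$
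After padding, Theorems 3 and 4 therefore apply in the variable $\sqrt\gamma\,\pi$. The minimizer is the optimal discounted filter, which in general differs from the KF.

## 5 Example: A Transport Chain

Let $N=q_2q_1^\top+q_3q_2^\top$ be the shift on $\mathbb R^3$. For $f\ge4$, set
$$a=f+1/f,\qquad A=aN,\qquad C=0,\qquad V=1,\qquad \Theta=I,\qquad\tau=1 .$$
Then $\sigma=1$, and the objective reduces to a multi-step prediction loss:
$$\mathcal J_\Theta(\pi)-\mathcal J^*=\sum_{k\ge1}\|A^k-F^k\|_F^2+\sum_{k\ge0}\|F^kL\|^2 .$$

Consider the filter $F=-fN$, $L=0$, and put $\mu=a^2-f^2=2+f^{-2}\le33/16$. The only nonzero residuals are $A-F=(a+f)N$ and $A^2-F^2=\mu N^2$. Perturb $F$ by $\Delta$. The linear term is $2(\mu f-a-f)(\Delta_{21}+\Delta_{32})=0$. The quadratic term is at least
$$\begin{aligned}
&\|\Delta\|_F^2+\big[f^2(\Delta_{21}+\Delta_{32})^2-2\mu\Delta_{21}\Delta_{32}\big]-2\mu\Delta_{31}(\Delta_{11}+\Delta_{33})\\
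&\quad+\big[f^2(\Delta_{11}+\Delta_{22})^2+f^2(\Delta_{22}+\Delta_{33})^2+f^4(\operatorname{Tr}\Delta)^2\big].
\end{aligned}$$
The first bracket is nonnegative. By Cauchy–Schwarz, the second is at least $\frac{64}{9}(\Delta_{11}+\Delta_{33})^2$. The total is therefore at least $(1-\frac9{64}\mu^2)\|\Delta\|_F^2\ge0.4\|\Delta\|_F^2$. The quadratic term in $L$ is also positive definite, so this filter is a nondegenerate spurious local minimum.

After padding, let $u=q_2\cos\psi+q_4\sin\psi$ and $F_\psi=-f(uq_1^\top+q_3u^\top)$. The matrix $F_\psi^2$ does not depend on $\psi$, and the excess cost is
$$2(a^2+f^2)+\mu^2+4af\cos\psi .$$
It decreases throughout the half turn that corrects both signs.

We can also compute the smallest Hessian eigenvalue at $\psi=0$. The objective is invariant under a sign change of the extra state. The Hessian therefore splits into the coupling directions of (C.4) below and the remaining directions, on which it is positive. On the coupling directions, (C.4) reads
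$$\beta^\top\Psi\beta+\alpha^\top P\alpha-2\mu\,\alpha_3\beta_1,$$
where $\Psi,P\ge I$ are diagonal and $\Psi_{11}=P_{33}=1$. Hence
$$\lambda_{\min}(\nabla^2\mathcal J_+)=2(1-\mu)=-2\sigma(1+f^{-2}).$$
Letting $f\to\infty$ shows that the constant in part 3 of Theorem 3 cannot be improved.

## 6 Conclusion

For stable plants, the noise injection of RHPG can replace its outer loop, provided that the filter has one extra state during training. Without that state, no choice of noise covariance rules out poor local minima. With it, the constant that convexifies the RHPG subproblems also bounds the negative curvature at every saddle of the infinite-horizon objective. We leave open whether a similar construction works when only part of the state is scored, or for the undiscounted problem with an unstable plant.

## References

[1] X. Zhang, S. Mowlavi, M. Benosman, and T. Başar, "Global convergence of receding-horizon policy search in learning estimator designs," arXiv:2309.04831, 2023.

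[2] X. Zhang, B. Hu, and T. Başar, "Learning the Kalman filter with fine-grained sample complexity," *American Control Conference*, 2023.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[4] S. Talebi, A. Taghvaei, and M. Mesbahi, "Data-driven optimal filtering for linear systems with unknown noise covariances," arXiv:2305.17836, 2023.

[5] Y. Zheng, Y. Tang, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," arXiv:2102.04393, 2021.

[6] J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search over dynamic filters for output estimation," arXiv:2202.11659, 2022.

[7] Y. Zheng, Y. Sun, M. Fazel, and N. Li, "Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control," arXiv:2204.00912, 2022.

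[8] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[9] J. Duan, W. Cao, Y. Zheng, and L. Zhao, "On the optimization landscape of dynamic output feedback linear quadratic control," arXiv:2201.09598, 2022.

[10] Y. Sattar, S. Choi, L. Maynard-Zhang, Y. Jedra, M. Fazel, and S. Dean, "Two-layer linear auto-regressive models estimate latent states," arXiv:2606.12691, 2026.

[11] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, "Low-rank optimization on the cone of positive semidefinite matrices," *SIAM J. Optim.*, vol. 20, 2010.

[12] S. Liang, R. Sun, J. D. Lee, and R. Srikant, "Adding one neuron can eliminate all bad local minima," *NeurIPS*, 2018.

[13] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[14] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition," *COLT*, 2015.

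[15] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice-Hall, 1996.

[16] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[17] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

## Appendix A. Proof of Theorem 1

All processes are the stationary solutions of (1). Put $e_t=x_t-\hat x_t$ and $\phi_t=(\hat x_t,y_t)$, so that $\hat x_{t+1}=\pi\phi_t+\theta_t$. Define
$$\Psi=\mathbb E[\phi_t\phi_t^\top],\qquad S=\mathbb E[\hat x_t\hat x_t^\top],\qquad g=\mathbb E[e_{t+1}\phi_t^\top],\qquad P=\sum_{k\ge0}(F^\top)^kF^k .$$
The error $e_t$ is the error without injection plus an independent linear function of $\theta$. Thus $\mathcal J_\Theta(\pi)-\mathcal J_\infty(\pi)$ is nonnegative and linear in $\Theta$.

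**Quadratic growth.** Let $\hat x_t^*$ be the output of $\pi^*$. Its error obeys $e^*_{t+1}=F^*e_t^*+w_t-L^*v_t$, so it is the usual Kalman error and is independent of $\theta$. Each $y_s$ is the measurement without injection plus a linear function of $\theta$. Hence $e_t^*$ is orthogonal to $y_s$ for $s<t$, and therefore to $\phi_{t-1}$ and to $d_t:=\hat x_t^*-\hat x_t$. Consequently,
$$\mathcal J_\Theta(\pi)-\mathcal J^*=\mathbb E\|d_t\|^2,\qquad g=\mathbb E[d_{t+1}\phi_t^\top],\qquad d_{t+1}=F^*d_t+(\pi^*-\pi)\phi_t. \tag{A.1}$$
The vector $\phi_t$ contains the summand $(\theta_{t-1},\,C\theta_{t-1}+v_t)$. This summand has covariance $H$ and is independent of $d_t$ and of the rest of $\phi_t$. This proves both (2) and $\Psi\ge\sigma I$.

**Compactness.** The inequality $H\ge\sigma I$ implies $\Theta\ge\sigma I$ and $V\ge\sigma I$. The responses of $\hat x_{t+1+k}$ to $v_t$ and to $\theta_t$ are, respectively,
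$$F^kL\qquad\text{and}\qquad F^k+\sum_{i+j=k-1}F^iLCA^j .$$
For each of these sequences, the sum of squared Frobenius norms is at most $\operatorname{Tr}S/\sigma$. Young's convolution inequality and $S=\pi\Psi\pi^\top+\Theta$ then give
$$\operatorname{Tr}P\le\Big(1+\|C\|\sum_{j\ge0}\|A^j\|\Big)^2\frac{\operatorname{Tr}S}{\sigma},\qquad \|\pi\|_F^2\le\frac{\operatorname{Tr}S}{\sigma}. \tag{A.2}$$
Here $\operatorname{Tr}S\le2\mathcal J_\Theta(\pi)+2\mathbb E\|x_t\|^2$. Since $F^\top PF=P-I\le(1-1/\|P\|)P$, we also have
$$\|F^k\|^2\le\|P\|\,(1-1/\|P\|)^k. \tag{A.3}$$
On a sublevel set, $\pi$ is therefore bounded and $\rho(F)$ is bounded away from $1$. Compactness follows by continuity. ∎

We record one more consequence of (A.1), obtained by a passivity argument familiar from adaptive identification [15]. Let $P^*$ be the value of $P$ at $\pi^*$, and let $u_t=(\pi^*-\pi)\phi_t=d_{t+1}-F^*d_t$. Stationarity and $P^*-F^{*\top}P^*F^*=I$ give
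$$2\langle g,P^*(\pi^*-\pi)\rangle=2\mathbb E[d_{t+1}^\top P^*u_t]=\mathbb E\|d_t\|^2+\mathbb E[u_t^\top P^*u_t]\ge2\sigma\|\pi-\pi^*\|_F^2 .$$
Hence
$$\|\pi-\pi^*\|_F\le\|P^*\|\,\|g\|_F/\sigma. \tag{A.4}$$

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Let $D=\operatorname{diag}(10,1)$. Then $CD=C$ and $DAD^{-1}=rR$, where $R$ is the rotation by a right angle. Under (1), the covariance $Y$ of $Dx_t$ satisfies
$$Y=r^2RYR^\top+D(I+\Theta)D .$$
Put $\lambda=\lambda_{\max}(Y)$. Evaluating this equation on a bottom eigenvector of $Y$, and separately taking traces, gives
$$\lambda_{\min}(Y)\ge r^2\lambda,\qquad 100(1+\Theta_{11})\le2(1-r^2)\lambda. \tag{B.1}$$

Define the quadratic form $Q_F(u)=\det[u,\ Fu]$. Let $\Omega_\pm$ be the set of stable filters for which either $\pm Q_F(L)>0$ or $\pm Q_F$ is positive definite. The two sets are open and disjoint.

**Filters outside $\Omega_+\cup\Omega_-$ are expensive.** For such a filter, $Q_F(L)=0$ and $Q_F$ is not definite. Thus $F$ has real eigenvalues $f,f'\in(-1,1)$, which we label so that $FL=fL$. By the Cayley–Hamilton theorem,
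$$\hat x_{t+2}-(f+f')\hat x_{t+1}+ff'\hat x_t=L(y_{t+1}-f'y_t)+\theta_{t+1}+\big(F-(f+f')I\big)\theta_t .$$
Therefore the scalar $z_t=C\big(e_{t+2}-(f+f')e_{t+1}+ff'e_t\big)$ satisfies
$$\mathbb E[z_t\mid x_t]=C\,(rR-f'I)\big(rR-(f+CL)I\big)Dx_t .$$
For real $s$, the matrix $rR-sI$ is $\sqrt{r^2+s^2}$ times a rotation. So (B.1) gives $\mathbb Ez_t^2\ge r^6\lambda$. The triangle inequality in $L^2$ gives $\mathbb Ez_t^2\le16\mathcal J_\Theta(\pi)$. Hence
$$\mathcal J_\Theta(\pi)\ge r^6\lambda/16>0.06\lambda. \tag{B.2}$$

**The set $\Omega_-$ contains a cheaper filter.** Let $\pi^-$ have $F=-10r\,q_2q_1^\top$ and $L=(r/10)q_1$. Then $Q_F(L)=-r^3/10<0$. With superscripts denoting coordinates,
$$\begin{aligned}
e^1_{t+1}&=-\tfrac r5x^2_t+w^1_t-\tfrac r{10}v_t,\\
e^2_{t+1}&=10r\,(x^1_t+\hat x^1_t)+w^2_t,\\
x^1_{t+1}+\hat x^1_{t+1}&=w^1_t+2\theta^1_t+\tfrac r{10}v_t .
\end{aligned}$$
Using (B.1), we obtain
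$$\mathcal J_\Theta(\pi^-)\le\lambda/25+104+400\Theta_{11}\le\big(0.04+8(1-r^2)\big)\lambda\le0.056\lambda .$$

The set $\{\mathcal J_\Theta\le0.06\lambda\}\setminus\Omega_+$ is thus nonempty. It is compact by Theorem 1, and it lies in $\Omega_-$ by (B.2). A minimizer over this set minimizes $\mathcal J_\Theta$ over the open set $\Omega_-$, so it is a local minimum. By (B.2) again, a continuous descent path that starts in $\Omega_-\cap\{\mathcal J_\Theta<0.06\lambda\}$ never leaves $\Omega_-$.

**Every filter in $\Omega_-$ satisfies (3).** Remove the injected noise. Let $X^0$ be the state covariance and put $b=AX^0C^\top$. Since $A^2=-r^2I$, we have $X^0\ge(1-r^4)^{-1}I$ and
$$U:=\mathbb E[x_t\hat x_t^\top]=\sum_{k\ge0}A^kb\,(F^kL)^\top=[b,\ Ab]\,[L,\ FL]^\top\,(I+r^2F^2)^{-\top}.$$
The determinants of the three factors are, in order, $10rb_1^2+rb_2^2/10\ge0$, $Q_F(L)\le0$, and a positive number. So $\det U\le0$, and $U$ has a real unit eigenvector $u$ with $u^\top Uu\le0$. It follows that
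$$\mathcal J_\infty(\pi)\ge\mathbb E(u^\top e_t)^2\ge u^\top X^0u\ge(1-r^4)^{-1}>250 .$$

Finally, the filter $-\pi^-$ has errors $e^1_{t+1}=w^1_t+(r/10)v_t$ and $e^2_{t+1}=10re^1_t+w^2_t$. Hence $\mathcal J^*\le103.01$, and the local minimum is spurious. ∎

### B.2 Part (b)

Let $D_s=\operatorname{diag}(s,1,\dots,1)$, and let $F^*,L^*,\hat x^*$ refer to the original plant without injection. The plant with state $D_sx_t$ has the KF
$$\pi_s=[D_sF^*D_s^{-1}\mid D_sL^*].$$
Call its optimal cost $\mathcal J_s^*$. All costs below refer to this rescaled plant. Keeping only the contribution of $v$ to the difference between two filter outputs gives
$$\mathcal J_\infty(\pi)-\mathcal J_s^*\ge\lambda_{\min}(V)\sum_{k\ge0}\|F^kL-D_s(F^*)^kL^*\|_F^2. \tag{B.3}$$

Let $G=[0\ \ I_{n-1}]$, and define
$$\mathcal C=[L,FL,\dots,F^{n-1}L],\qquad \mathcal M=\begin{bmatrix}G\\GF\end{bmatrix}.$$
Let $\mathcal C_*,\mathcal M_*$ be their values at $(F^*,L^*)$. By hypothesis both have rank $n$, and so does $\mathcal M_*\mathcal C_*\mathcal C_*^\top$.

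The blocks of $\mathcal M\mathcal C$ are of the form $GF^kL$, and $GD_s=G$. By (B.3), there is therefore $b_0>0$, independent of $s$, such that $\mathcal J_\infty(\pi)\le\mathcal J_s^*+b_0$ forces $\mathcal M\mathcal C\mathcal C_*^\top$ to have rank $n$. In particular, it forces
$$\omega(\pi):=\det(\mathcal C\mathcal C_*^\top)\ne0 .$$

For $s>0$, the reflected filter $\pi_{-s}$ has $\omega<0$, and its excess cost without injection is $4s^2\mathbb E(q_1^\top\hat x^*_t)^2$. Choose $s$, and then $\Theta$, so small that $\mathcal J_\Theta(\pi_{-s})<\mathcal J_s^*+b_0$. Minimize $\mathcal J_\Theta$ over the nonempty compact set $\{\mathcal J_\Theta\le\mathcal J_s^*+b_0,\ \omega\le0\}$. The minimizer has $\omega<0$, so it is a local minimum.

Its matrix $\mathcal C$ lies in the closed set $\{\det(\mathcal C\mathcal C_*^\top)\le0\}$, which does not contain $D_s\mathcal C_*$. Thus (B.3) bounds its gap below by a positive constant independent of $\Theta$. ∎

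## Appendix C. Proofs of Theorems 3 and 4

From here on, $A,C,W,\Theta$ denote the padded data, $\mathcal J=\mathcal J_+$, and $q=q_{n+1}$. Thus
$$Aq=0,\quad q^\top A=0,\quad Cq=0,\quad q^\top w_t=0,\quad \Theta q=\tau q,\quad \Theta\ge\tau I\ge\sigma I .$$
We write $O(\varepsilon)$ for a quantity whose norm is at most $\operatorname{poly}(\kappa)\,\varepsilon$. In particular, $O(0)=0$. A filter is *decoupled* if $Fq=0$ and $q^\top\pi=0$.

### C.1 Regularity

Since $X\ge\sigma\sum_kA^k(A^\top)^k$, the argument for (A.3) gives $\|A^k\|=O(e^{-k/\operatorname{poly}(\kappa)})$. By (A.2) and (A.3), the same bound holds for $\|F^k\|$ on the set $\{\mathcal J\le c+2\}$. On this set, $\pi$, $P$, $\Psi$ and $h:=\sum_k\|F^k\|$ are all $O(1)$.

Let $\Delta=[\Delta_F\mid\Delta_L]$ be small. The output of $\pi+\Delta$ is $\hat x+\sum_{j\ge1}\xi^{(j)}$, where
$$\xi^{(1)}_{t+1}=F\xi^{(1)}_t+\Delta\phi_t,\qquad \xi^{(j)}_{t+1}=F\xi^{(j)}_t+\Delta_F\xi^{(j-1)}_t\quad(j\ge2).$$
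The term $\xi^{(j)}$ is homogeneous of degree $j$ in $\Delta$, and $\|\xi^{(j)}_t\|_{L^2}\le(h\|\Delta\|)^j\|\phi_t\|_{L^2}$. Hence the first three derivatives of $\mathcal J$ are $O(1)$ on $\{\mathcal J\le c+2\}$.

Choose a smooth nondecreasing function $\chi$ with $\chi(s)=s$ for $s\le c+1$, constant for $s\ge c+2$, and with its first three derivatives bounded by an absolute constant. Put $\tilde{\mathcal J}=\chi\circ\mathcal J$, and extend it by that constant value to unstable filters. By Theorem 1, $\tilde{\mathcal J}$ is smooth on the whole parameter space. Its first three derivatives are bounded by some $\ell=\operatorname{poly}(\kappa)$, which we take to be at least $1+\sigma^2$. Wherever $\tilde{\mathcal J}<c+1$, the filter is stable and $\tilde{\mathcal J}=\mathcal J$ nearby.

### C.2 A Quadratic Equation for Stationary Points

Define
$$P_1=P-I=F^\top PF,\qquad S_1=S-\Theta=\pi\Psi\pi^\top,\qquad K=\mathbb E[e_t\hat x_t^\top],\qquad \Lambda=A-F-LC .$$
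Let $Z=\sum_{k\ge0}(F^\top)^{k+1}P\Lambda A^k$, the unique solution of
$$Z=F^\top ZA+F^\top P\Lambda. \tag{C.1}$$
All these matrices are $O(1)$ on $\{\mathcal J\le c+2\}$.

**Lemma C.1.** *Write $\nabla\mathcal J(\pi)=-2\Gamma$, with $\Gamma=[\Gamma_F\mid\Gamma_L]$. Then $\Gamma=Pg+Z\,\mathbb E[x_{t+1}\phi_t^\top]$, and*
$$PK+Z(K+S_1)=\Gamma\pi^\top,\qquad K-Z\Theta=\Gamma\pi^\top-F^\top\Gamma_F. \tag{C.2}$$

*Proof.* The derivative of $\mathcal J$ along $\Delta$ is $-2\mathbb E[e_t^\top\xi_t^{(1)}]$. Therefore
$$\Gamma=\sum_{k\ge0}(F^\top)^k\,\mathbb E[e_{t+1+k}\phi_t^\top].$$
Let $\mathbb E_t$ denote conditioning on the noises before time $t$, and put $p_t=\sum_{k\ge0}(F^\top)^k\mathbb E_te_{t+k}$. Then
$$\Gamma=\mathbb E[p_{t+1}\phi_t^\top],\qquad p_t=e_t+F^\top\mathbb E_tp_{t+1}.$$
Since $\mathbb E_te_{t+1}=Fe_t+\Lambda x_t$ and $\mathbb E_tx_{t+1}=Ax_t$, we get $p_t=Pe_t+Zx_t$. This proves the formula for $\Gamma$.

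The noise $\theta_t$ is independent of both $e_{t+1}$ and $\phi_t$. Hence $g\pi^\top=K$. Also, $x_{t+1}=e_{t+1}+\pi\phi_t+\theta_t$ gives $\mathbb E[x_{t+1}\phi_t^\top]\pi^\top=K+S_1$. These two facts prove the first identity in (C.2). Finally,
$$F^\top\Gamma_F=\mathbb E[(p_t-e_t)\hat x_t^\top]=(P-I)K+Z(K+S_1+\Theta).$$
Subtracting this from the first identity gives the second. ∎

In particular, if $\mathcal J(\pi)\le c+1$ and $\|\nabla\mathcal J(\pi)\|_F\le\varepsilon$, then
$$K=Z\Theta+O(\varepsilon),\qquad PZ\Theta+Z^2\Theta+ZS_1=O(\varepsilon). \tag{C.3}$$

### C.3 The Extra State Decouples

**Lemma C.2.** *If $\mathcal J(\pi)\le c+1$ and $\|\nabla\mathcal J(\pi)\|_F\le\varepsilon$, then $\|Fq\|^2+\|\pi^\top q\|^2=O(\varepsilon)$.*

*Proof.* Put $u=P_1q$ and $z=S_1q$. Since $Aq=0$ and $\Lambda q=-Fq$, equation (C.1) gives $Zq=-u$. Since $q^\top e_{t+1}=-q^\top\pi\phi_t$, we have $q^\top K=-z^\top$. By (C.3),
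$$Kq=-\tau u+O(\varepsilon),\qquad q^\top Z=-z^\top\Theta^{-1}+O(\varepsilon).$$
Multiply the first identity in (C.2) by $q^\top$ on the left and by $q$ on the right. Using $Pq=q+u$, we obtain
$$\tau\,q^\top P_1q+\Big[\tau\|u\|^2-\tau z^\top\Theta^{-1}u+z^\top\Theta^{-1}z\Big]=O(\varepsilon).$$
We have $\tau\|u\|^2\ge(\tau u)^\top\Theta^{-1}(\tau u)$, so the bracket is nonnegative by Cauchy–Schwarz. Hence $\|Fq\|^2\le q^\top P_1q=O(\varepsilon)$. It follows that
$$\sigma\|\pi^\top q\|^2\le q^\top S_1q=-q^\top Kq=\tau\,q^\top P_1q+O(\varepsilon)=O(\varepsilon).\qquad∎$$

### C.4 Curvature at a Decoupled Filter

Let $\pi$ be decoupled, and let $\bar q=(q,0)\in\mathbb R^{n+1+m}$. For $\alpha\perp q$ and $\beta\perp\bar q$, consider the *coupling direction* $\Delta=\alpha\bar q^\top+q\beta^\top$. Its squared norm is $\|\alpha\|^2+\|\beta\|^2$.

Let $e_t,\phi_t$ be the processes under $\pi$. Under $\pi+s\Delta$, the extra filter state is
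$$\zeta_{t+1}=q^\top\theta_t+s\beta^\top\phi_t+O(s^2),$$
with the remainder measured in $L^2$. The last coordinate of the error at time $t+1$ is $-s\beta^\top\phi_t+O(s^2)$. The other coordinates of the error at time $t$ are those of
$$e_t-s\sum_{k\ge0}F^k\alpha\,\zeta_{t-1-k}.$$
The sequence $q^\top\theta_t$ is white, has variance $\tau$, and is independent of $e$. Collecting the terms of order $s^2$ gives
$$\tfrac12\nabla^2\mathcal J[\Delta,\Delta]=\beta^\top\Psi\beta+\tau\,\alpha^\top P\alpha-2\alpha^\top\Gamma_2\beta, \tag{C.4}$$
where $\Gamma_2=\sum_{k\ge0}(F^\top)^k\mathbb E[e_{t+2+k}\phi_t^\top]$. Note that $F^\top\Gamma_2=\Gamma-g$.

**Lemma C.3.** *Let $\pi$ be decoupled, with $\mathcal J(\pi)\le c+1$, $\|\nabla\mathcal J(\pi)\|_F\le\varepsilon\le1$ and $\nabla^2\mathcal J(\pi)\ge-2\sigma I$. Then $\pi-\pi^*=O(\sqrt\varepsilon)$.*

*Proof.* For $a,b\in\mathbb R^{n+1}$, take $\alpha=Fa$ and $\beta=\pi^\top b$. These vectors are admissible because $\pi$ is decoupled. Since $g\pi^\top=K$, formula (C.4) becomes
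$$\tfrac12\nabla^2\mathcal J[\Delta,\Delta]=b^\top S_1b+\tau a^\top P_1a+2a^\top(K-\Gamma\pi^\top)b .$$
Moreover, $\sigma\|\Delta\|_F^2\le b^\top S_1b+\tau a^\top P_1a$, because $\Psi\ge\sigma I$ and $\tau P\ge\sigma I$. The assumption on the Hessian therefore implies
$$b^\top S_1b+\tau a^\top P_1a+a^\top(K-\Gamma\pi^\top)b\ge0\qquad\text{for all }a,b .$$

Take $a=Zq_i$ and $b=Z^\top q_i$, and sum over $i$. By transposition and cyclicity, $\operatorname{Tr}(Z^\top Z\Theta Z^\top)=\operatorname{Tr}(Z^\top Z^2\Theta)$. With $K=Z\Theta+O(\varepsilon)$, we obtain
$$\operatorname{Tr}(ZS_1Z^\top)+\tau\operatorname{Tr}(Z^\top P_1Z)+\operatorname{Tr}(Z^\top Z^2\Theta)\ge-\operatorname{poly}(\kappa)\,\varepsilon. \tag{C.5}$$
On the other hand, the inner product of the quadratic equation in (C.3) with $Z$ gives
$$\operatorname{Tr}(ZS_1Z^\top)+\operatorname{Tr}(Z^\top PZ\Theta)+\operatorname{Tr}(Z^\top Z^2\Theta)=O(\varepsilon). \tag{C.6}$$
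Since $\Theta\ge\tau I$ and $P=I+P_1$,
$$\operatorname{Tr}(Z^\top PZ\Theta)\ge\tau\|Z\|_F^2+\tau\operatorname{Tr}(Z^\top P_1Z).$$
Subtracting (C.5) from (C.6) now yields $\tau\|Z\|_F^2=O(\varepsilon)$.

By Lemma C.1, $g=P^{-1}\big(\Gamma-Z\,\mathbb E[x_{t+1}\phi_t^\top]\big)=O(\sqrt\varepsilon)$. The claim follows from (A.4). ∎

### C.5 Completion of the Proofs

*Theorem 3.* Given a stationary point $\pi$, take $c=\mathcal J(\pi)$ and $\varepsilon=0$. Lemma C.2 shows that $\pi$ is decoupled, which is part 1. Part 2 follows from (2). If $\nabla^2\mathcal J(\pi)\ge-2\sigma I$, then Lemma C.3 gives $\pi=\pi^*$. This proves part 3. ∎

*Theorem 4.* On the ball of radius $\sigma/\ell$ around $\pi^*$, we have $\tilde{\mathcal J}\le\mathcal J^*+\sigma^2/(2\ell)\le c+\frac12$. So all filters in the ball are stable. The Hessian is $\ell$-Lipschitz and is at least $2\sigma I$ at the center, so $\sigma I\le\nabla^2\mathcal J\le\ell I$ on the ball.

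Now suppose that $\mathcal J(\pi)\le c$, $\|\nabla\mathcal J(\pi)\|_F\le\epsilon_0$ and $\nabla^2\mathcal J(\pi)\ge-\sigma I$. Let $\pi_\circ$ be $\pi$ with its extra row and column set to zero. Lemma C.2 gives $\pi-\pi_\circ=O(\epsilon_0^{1/2})$. If $\epsilon_0$ is a sufficiently high inverse power of $\kappa$, the derivative bounds on $\tilde{\mathcal J}$ give
$$\mathcal J(\pi_\circ)<c+1,\qquad \nabla\mathcal J(\pi_\circ)=O(\epsilon_0^{1/2}),\qquad \nabla^2\mathcal J(\pi_\circ)\ge-2\sigma I .$$
Applying Lemma C.3 to $\pi_\circ$ yields $\pi-\pi^*=O(\epsilon_0^{1/4})$. Increasing the power if necessary makes this distance at most $\sigma/\ell$ and ensures $\epsilon_0\le\sigma^2/(24\ell)$. ∎

## Appendix D. Proofs of Propositions 1 and 2

### D.1 Proposition 1

We use two known facts about gradient descent with stepsize $\eta<1/\ell$ on a $C^2$ function whose Hessian is bounded by $\ell$.

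- If the iterates have a cluster point near which the function is real analytic, then they converge to it, and it is stationary. This follows from [16, Theorem 2.9] and the Łojasiewicz inequality.
- The initial points whose iterates converge to a stationary point with a negative Hessian eigenvalue form a null set [17].

Apply these facts to $\tilde{\mathcal J}$. Gradient descent does not increase $\tilde{\mathcal J}$. The iterates therefore stay in the compact set $\{\mathcal J\le c\}$ and coincide with those of (4). Near this set, $\tilde{\mathcal J}=\mathcal J$ is rational, so the iterates converge to a stationary point. By Theorem 3, the limit is $\pi^*$ for almost every initial filter. The contraction follows from $\sigma I\le\nabla^2\mathcal J\le\ell I$ on the ball of Theorem 4. ∎

### D.2 Proposition 2

**Iterations.** When Step 1 makes a move, $\|\nabla\mathcal J\|_F>\epsilon_0/2$. The move lowers $\tilde{\mathcal J}$ by at least
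$$\frac{\|\nabla\mathcal J\|_F^2-\|\tilde\nabla-\nabla\mathcal J\|_F^2}{2\ell}\ge\frac{3\epsilon_0^2}{32\ell}.$$
When Step 2 makes a move, $\|\nabla\mathcal J\|_F\le\epsilon_0$ and the curvature in the chosen direction is at most $-\sigma/2$. With $s=\sigma/\ell$, the change in $\tilde{\mathcal J}$ is at most
$$s\epsilon_0-\frac{\sigma s^2}4+\frac{\ell s^3}6\le-\frac{\sigma^3}{24\ell^2}.$$
Thus the iterates remain in $\{\mathcal J\le c\}$, and Step 3 begins after at most $\operatorname{poly}(\kappa)$ moves.

At that time, $\|\nabla\mathcal J\|_F\le\epsilon_0$ and $\nabla^2\mathcal J\ge-\sigma I$. By Theorem 4, $\pi$ lies in the ball of radius $\sigma/\ell$. Each later update satisfies
$$\|\pi'-\pi^*\|_F\le\Big(1-\frac\sigma\ell\Big)\|\pi-\pi^*\|_F+\frac{\sigma\epsilon}{2\ell}.$$
The iterates therefore stay in the ball, and the final distance is at most $\epsilon$.

**Samples.** Let $j_T(\pi)$ be the value returned by a rollout. All iterates satisfy $\mathcal J\le c+\frac12$, so every filter within distance $1/(4\ell)$ of an iterate satisfies $\mathcal J<c+1$. For such a filter, compare the rollout with the stationary solution driven by the same noise. The decay bounds of Section C.1 give
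$$\mathbb Ej_T-\mathcal J=O\big(e^{-T/\operatorname{poly}(\kappa)}\big).$$

For a coordinate direction $\Delta$ and a radius $r\le1/(8\ell)$, evaluate
$$\frac{j_T(\pi+r\Delta)-j_T(\pi-r\Delta)}{2r}$$
on common noise. Its bias as an estimate of the partial derivative is $O(r^2+r^{-1}e^{-T/\operatorname{poly}(\kappa)})$. The difference of the two filter states obeys a stable recursion driven by $2r\Delta\phi_t$, so it is $O(r)$ in $L^2$. Both errors are $O(1)$ in $L^2$. All these vectors are Gaussian, so the same bounds hold in $L^4$. The quotient therefore has second moment $O(1)$.

To reach gradient accuracy $\nu\le1$, take $r=\nu/\operatorname{poly}(\kappa)$ and $T=\operatorname{poly}(\kappa)\log(2/\nu)$. Apply the median-of-means estimator to each coordinate. This uses $\operatorname{poly}(\kappa)\nu^{-2}\log(2/\delta')$ rollouts and fails with probability at most $\delta'$.

For the Hessian, four-point second differences have bias $O(r+r^{-2}e^{-T/\operatorname{poly}(\kappa)})$ and second moment $O(r^{-4})$. Accuracy $\sigma/4$ therefore costs $\operatorname{poly}(\kappa)\log(2/\delta')$ rollouts of length $\operatorname{poly}(\kappa)$.

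Use fresh rollouts for every estimate. A union bound over the at most $\operatorname{poly}(\kappa)\log(2/\epsilon)$ estimates gives the stated total. ∎
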